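# Combining small Markov chains: universal approximation and the value of a shared latent feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-chain model multiplies several hidden Markov models (HMMs) that share one variable per frame. We ask which dynamics such a product can express when every factor must stay small. Alphabets are finite, chains are time-homogeneous, and approximation is measured by KL divergence per frame together with the frequencies of finite patterns.

If the shared variable is observed, products of four-state HMMs approximate every stationary process whose conditional probabilities are bounded away from zero. If it is latent and may take two extra values, three states suffice for every stationary process. Two states suffice in neither case.

The two architectures differ sharply in size. With one latent bit, polynomially many chains of $O(\log m)$ states reproduce any irreducible $m$-state HMM with zero loss per frame. With observed sharing, some $m$-state HMMs need $\exp(2^{\Omega(\sqrt m)})$ chains for accuracy of order $1/m$, even if each chain may have $(m/4)^{1/5}$ states and arbitrary parameters. For four-state chains and noisy HMM targets, a doubly exponential number of chains is also sufficient.

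*Keywords:* Probabilistic graphical models; Products of hidden Markov models; Approximate models; Universal approximation; Lower bounds

## 1. Introduction

Tracking systems are commonly assembled from modules, each with its own crude model of motion. Taycher, Fisher and Darrell [15] gave this practice a probabilistic form, the redundant-state multi-chain model. Every module is a Markov chain that generates the same feature sequence, and the laws of the modules are multiplied. The construction resembles the product of HMMs (PoHMM) of Brown and Hinton [1], except that the chains share a latent variable instead of the observation. For two linear-Gaussian modules, [15] gives conditions under which the product improves on both factors in a single step.

Two basic questions remain. The first is whether modularity limits what can be modeled: must the modules grow as the true dynamics become more complex? The second is whether sharing a latent variable gains anything over sharing the observed one.

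In this paper we answer both for finite alphabets. The modules need not grow. Four states per chain suffice for all noisy stationary processes, and three suffice for all stationary processes when the shared feature is latent. This is unexpected, since such a chain has no clock and cannot hold a long pattern in its state. Moreover, a product can only add log-likelihoods and can never subtract one.

The latent feature matters greatly for the number of modules. We exhibit HMMs that polynomially many small chains reproduce without loss when they share one extra bit. Without that bit, doubly exponentially many larger chains predict them essentially no better than a fair coin.

All results concern representation. We make no claim about learning the chains or about approximate inference in their product.

## 2. Related work

Products of experts were introduced by Hinton [6] and applied to HMMs in [1]. Both [1] and Taylor and Hinton [16] argue that a product of small HMMs can capture longer-range structure than one HMM, and support this with experiments. We know of no earlier universality theorem for such products with a bounded number of states.

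Restricted Boltzmann machines are universal for binary vectors of a fixed length [5,8]. Those constructions give each coordinate its own parameters, and the number of units grows with the length. Here one finite collection of time-homogeneous chains must serve all lengths. Martens et al. [10] proved exponential lower bounds for restricted Boltzmann machines under a bound on the weights. Our lower bound concerns a different model, is doubly exponential, and allows arbitrary parameters.

Approximation by a single HMM in divergence rate is studied in [4]. It is known that an $m$-state HMM is within $\varepsilon$ per frame of a Markov model of order $O((\log m)/\varepsilon)$; see [13]. Such a model is a product of pattern-matching automata [7], but their size grows with $m$ and $1/\varepsilon$. Theorems 1 and 2 remove this growth.

Crespi Reghizzi and San Pietro [2] showed that the language of an $m$-state automaton is a projection of a language over a doubled alphabet defined by windows of width $O(\log m)$. Theorem 3 is a weighted adaptation of their construction. The new part of the separation is the lower bound, Theorem 4.

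Several of our tools are familiar. Encoding words in a Cantor set is standard in analog computation [14]. Lemma 7 is a quantitative use of Hopf's boundary principle. Partitioning log-parameter space by hyperplanes follows the tropical view of graphical models [11]. The proof of Theorem 4 includes a width estimate for the Walsh system in $L^1$, a subject treated in [9].

## 3. Building dynamics from small chains

Let $\Sigma$ be a finite alphabet with at least two letters. The true dynamics are a stationary process $X^1,X^2,\dots$ on $\Sigma$, whose law on $\Sigma^T$ is $p_T$. Logarithms are natural unless a base is shown.

A *chain* over an alphabet $\Lambda$ is a state-emitting HMM with an irreducible transition matrix, started in its stationary distribution. A *multi-chain model* consists of chains $q^{(1)},\dots,q^{(k)}$ over a finite feature alphabet $\Lambda$ and a memoryless readout $\rho$ from $\Lambda$ to $\Sigma$. Its law is

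$$
q_T(x)\ \propto\ \sum_{w\in\Lambda^T}\ \prod_{i=1}^k q^{(i)}(w)\ \prod_{t=1}^T\rho(x_t\mid w_t). \tag{1}
$$

Chains may be repeated, and no parameter depends on $T$. This is the undirected model of [15] with $k$ chains. When $\Lambda=\Sigma$ and $\rho$ is the identity, it is a PoHMM.

Let $\nu_\ell(x)$ be the empirical distribution of the length-$\ell$ windows of $x$. We use two errors:

$$
\bar D(p\|q)=\limsup_{T\to\infty}\frac1T D_{\rm KL}(p_T\|q_T),\qquad
\Delta_\ell(p,q)=\limsup_{T\to\infty}\big\|E_{q_T}\nu_\ell-p_\ell\big\|_1 . \tag{2}
$$

The first measures how well the model predicts true data. The second measures whether its own samples have the right statistics. A class of models *approximates* $p$ if, for every $\varepsilon>0$ and $\ell$, it contains a model with both errors at most $\varepsilon$.

We call $p$ *$\delta$-noisy* if every letter has conditional probability at least $\delta>0$ after every finite history. Any stationary process seen through a memoryless channel with positive entries is noisy.

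One family of examples will recur. For nonempty $S\subseteq\{1,\dots,r\}$, put $\chi_S(u)=\prod_{j\in S}u_j$ and

$$
P_S(u)=2^{-r}\big(1-\tfrac12\chi_S(u)\big),\qquad u\in\{-1,1\}^r . \tag{3}
$$

The *parity process* $p^{r,S}$ concatenates independent blocks drawn from $P_S$, with a uniformly random phase. It is $\frac14$-noisy. It is generated by a chain with at most $4r$ states, which record the position, the current symbol and the running parity. A fair coin approximates it with $\bar D=c_*/r$, where

$$
c_*=r\log2-H(P_S)=\tfrac34\log\tfrac32-\tfrac14\log 2=0.1308\ldots
$$

### 3.1. Sharing an observed variable

**Theorem 1.**

(a) *PoHMMs whose chains have at most four states approximate every noisy stationary process.*

(b) *If $p$ is $\delta$-noisy and generated by an $m$-state chain, and $0<\varepsilon\le\frac12$, then $\bar D(p\|q)\le\varepsilon$ is achieved with*

$$
k\le\exp\exp\Big(\big((1+\log m)/\varepsilon\big)^{C}\Big)
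$$

*such chains, where $C$ depends only on $\delta$ and $|\Sigma|$.*

(c) *Every PoHMM whose chains have at most two states satisfies $\bar D(p^{3,\{1,3\}}\|q)\ge c_*/3$, the error of a fair coin.*

The construction uses the likelihood of a chain, rather than its state, as memory. A real number $y(u)$ encodes an entire word $u$, and three states suffice to give $u$ the weight $|1+\zeta y(u)|^2$ for any complex $\zeta$ with nonnegative real part. The logarithm of this weight is harmonic in $\zeta$. This forces sums of such logarithms to produce every power $y^j$, $j\ge2$, with either sign, so no subtraction is needed. The fourth state restarts the encoding at long runs of one letter, which the noise supplies.

### 3.2. Sharing a latent feature

A latent feature can carry the restart signal itself. This removes both the fourth state and the noise assumption.

**Theorem 2.**

(a) *Multi-chain models with $|\Lambda|=|\Sigma|+2$ and at most three states per chain approximate every stationary process on $\Sigma$.*

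(b) *Multi-chain models with at most two states per chain, with any feature alphabets and readouts, approximate only time-reversible processes.*

Thus three is the exact threshold for the architecture of [15]. The obstruction in (b) concerns the error $\Delta_\ell$.

### 3.3. Analyzing the number of chains

If the chains may grow logarithmically, one latent bit makes the modular representation polynomial in size and lossless.

**Theorem 3.** *Let $p$ be generated by a chain with $m\ge2$ states. There is a multi-chain model with $\Lambda=\Sigma\times\{0,1\}$, having $m^{O(1)}$ chains of $O(\log m)$ states each, such that $\bar D(p\|q)=0$ and $\Delta_\ell(p,q)=0$ for all $\ell$. The implied constants depend only on $|\Sigma|$.*

Observed sharing admits no comparable result.

**Theorem 4.** *For every sufficiently large $r$ there is a nonempty $S\subseteq\{1,\dots,r\}$ such that*

$$
\bar D(p^{r,S}\|q)\ \ge\ \frac{c_*-2^{\,1-r/8}}{r} \tag{4}
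$$

*for every PoHMM $q$ of either of the following kinds:*

(a) *at most $\exp(2^{\sqrt r})$ chains, each with at most $r^{1/5}$ states;*

(b) *at most $\exp(2^{r/640})$ chains, each with at most four states.*

These products recover only an exponentially small fraction of the possible gain over a fair coin. By Theorem 3, the same process is reproduced by $r^{O(1)}$ chains with $O(\log r)$ states that share a latent bit.

The proofs of all four theorems are in Appendix A.

## 4. Applications

### 4.1. Tracking with an arbitrary sensor

In [15], the cost of an approximate dynamic model is the expected divergence between the true and approximate posteriors after one observation, given the previous value of the tracked variable. For processes with memory we condition on all previous values. If $I^t$ is generated from $X^t$ by a sensor, set

$$
C_t(q)=E\,D_{\rm KL}\big(p_T(X^t\mid X^{1\ldots t-1},I^t)\ \big\|\ q_T(X^t\mid X^{1\ldots t-1},I^t)\big).
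$$

**Corollary 5.** *For every stationary $p$ and $\varepsilon>0$, there is a model as in Theorem 2(a) such that $\limsup_T T^{-1}\sum_{t\le T}C_t(q)\le\varepsilon$ for all sensors simultaneously. If $p$ is noisy, a PoHMM with at most four states per chain does the same.*

Indeed, the expected divergence between two posteriors is at most the divergence between their priors [15, Lemma 3]. The chain rule then gives $\sum_tC_t(q)\le D_{\rm KL}(p_T\|q_T)$. The same bound holds for the batch posterior of the whole trajectory.

### 4.2. Replacing a monolithic model

Suppose the chain generating the process of Theorem 4 is to be replaced by a product of four-state HMMs, with $\bar D\le1/(8r)$. By Theorems 1 and 4, for large $r$ the least number $k$ of chains satisfies

$$
\exp\big(2^{r/640}\big)<k\le\exp\exp\big(r^{O(1)}\big).
$$

The double exponential in Theorem 1 is therefore inherent.

The accuracy in Theorem 4(a) must also tend to zero. For fixed $\varepsilon$, the Markov approximation recalled in Section 2 is already a PoHMM with polynomially many chains of logarithmic size. The separation concerns accurate modeling of long-range structure.

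## 5. Conclusions

Products of very small dynamic models can approximate any stationary dynamics on a finite alphabet. Three states are necessary and sufficient when a latent feature is shared. Four suffice for noisy processes when the observation is shared. Making the shared variable latent can reduce the number of modules from doubly exponential to polynomial.

Two questions about observed sharing remain open: whether three states suffice for noisy processes, and whether any fixed number suffices without noise.

## Appendix A. Proofs of the theorems

Constants may depend on $|\Sigma|$. An additive $O(1)$ in an estimate for a word $w$ may depend on the chains, but never on $w$ or its length.

### A.1. Normalizing weighted chains

A *weighted chain* consists of a nonnegative irreducible matrix $M$, a positive vector $\alpha$, and nonnegative diagonal matrices $D_\lambda$ whose sum $D$ has positive diagonal. It gives a word $w$ the weight $\alpha^\top D_{w_1}MD_{w_2}\cdots MD_{w_T}\mathbf 1$. Unless stated otherwise, $\alpha=\mathbf 1$.

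**Lemma 6.** *Every weighted chain has a chain with the same number of states whose word probabilities equal the weights times $e^{cT+O(1)}$, for some constant $c$.*

**Proof.** By the Perron–Frobenius theorem, $MDh=\theta h$ with $\theta>0$ and $h>0$. Let $H=\operatorname{diag}(h)$. Use transitions $P=\theta^{-1}H^{-1}MDH$ and emissions $E_\lambda=D_\lambda D^{-1}$. Then $P$ is stochastic and irreducible, and $PE_\lambda=\theta^{-1}H^{-1}MD_\lambda H$. The product telescopes, and the positive boundary vectors change it by a bounded factor. □

The factor $e^{cT}$ cancels in (1), so we work with weighted chains. A function $G$ on words is *realized to accuracy $\varepsilon$* by a collection of them if the sum of their log-weights is within $\varepsilon|w|+O(1)$ of $G(w)$.

### A.2. Reading a word with three states

Number the letters $1,\dots,|\Sigma|$ and put $z_\sigma=3^{-\sigma}$. Define

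$$
y(\varnothing)=1,\qquad y(\sigma u)=1+z_\sigma y(u).
$$

Then $1\le y\le\frac32$, and for $v\ne u$,

$$
|y(u)-y(v)|\ge3^{-|\Sigma|(|u|+1)}. \tag{A.1}
$$

To see this, note that each letter of the longest common prefix multiplies the difference by at least $3^{-|\Sigma|}$. If one remainder is empty, the remainders differ by at least $3^{-|\Sigma|}$. Otherwise they begin with letters $\sigma<\tau$ and differ by at least $z_\sigma-\frac32z_\tau\ge3^{-|\Sigma|}$.

A *reader* computes $Y(u)=b^\top MD_{u_1}M\cdots D_{u_L}Mc$ with $3\times3$ matrices. We use two types.

*Type I.* For $0<|\zeta|\le1$ with $\operatorname{Re}\zeta\ge0$, take

$$
M=\begin{pmatrix}1&2&1\\0&1&1\\0&0&1\end{pmatrix},\quad
D_\sigma=\operatorname{diag}(z_\sigma^2,z_\sigma,1),\quad
b=(|\zeta|^2,2\operatorname{Re}\zeta,1)^\top,\quad c=(0,0,1)^\top .
$$

Induction gives $MD_{u_1}\cdots Mc=(y^2,y,1)^\top$ with $y=y(u)$. Hence $Y=|1+\zeta y|^2$.

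*Type II.* For $0<s\le1$, take

$$
M=\begin{pmatrix}1&1&0\\0&0&1\\0&0&1\end{pmatrix},\quad
D_\sigma=\operatorname{diag}(z_\sigma,2-3z_\sigma,1),\quad
b=(s,0,1)^\top,\quad c=(0,2,1)^\top .
$$

Induction gives $MD_{u_1}\cdots Mc=(3-y,1,1)^\top$. Hence $Y=1+s(3-y)$.

Both types have three properties that we use below.

- The path that stays in state 3 has weight one, so $Y\ge1$.
- All alternating products of $M$ and the $D_\sigma$ are bounded by an absolute constant, because $MD_\sigma$ is triangular with diagonal at most $(\frac13,\frac13,1)$.
- Every state in the support of $c$ has row $(0,0,1)$ in $M$.

The next lemma replaces subtraction.

**Lemma 7.** *Let $d\ge2$ and $\mathbb D=\{\zeta:|\zeta-\frac12|\le\frac12\}$. For any real $v_2,\dots,v_d$ there are $\zeta_1,\dots,\zeta_d\in\mathbb D$ and $\omega_1,\dots,\omega_d\ge0$ with*

$$
\sum_i\omega_i\operatorname{Re}\zeta_i^{\,j}=v_j\quad(2\le j\le d),\qquad
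\sum_i\omega_i\le8\cdot9^{d+1}\sum_j|v_j| .
$$

**Proof.** Let $f(\zeta)=\sum_{j=2}^da_j\zeta^j$ have real coefficients with $\max|a_j|=1$, and let $\eta=\max_{\mathbb D}\operatorname{Re}f$. The function $U=\eta-\operatorname{Re}f$ is harmonic and nonnegative on $\mathbb D$.

Write $\eta-f=\sum_{j=0}^dc_j(2\zeta-1)^j$, so that $c_0=U(\frac12)$. Carathéodory's inequality for functions with nonnegative real part gives $|c_j|\le2c_0$. Expanding in powers of $\zeta$ gives

$$
1\le2c_0\sum_{j\le d}3^j\le3^{d+1}c_0 .
$$

For $0<x\le\frac12$, Harnack's inequality gives $U(x)\ge c_0x/(1-x)\ge3^{-d-1}x$. Also $U(x)\le\eta+2x^2$. Taking $x=3^{-d-1}/4$ yields $\eta\ge9^{-d-1}/8$.

This holds for every such $f$. By separation, the convex hull of the compact set $\{(\operatorname{Re}\zeta^j)_{j=2}^d:\zeta\in\mathbb D\}$ contains the $\ell^1$ ball of radius $9^{-d-1}/8$. Each point of this hull is a convex combination of at most $d$ points of the set. Rescaling proves the lemma. □

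**Lemma 8.** *Let $f(y)=\sum_{j=0}^df_jy^j$ be real, with $d\ge2$ and $\sum|f_j|\le e^{2d}$. There are $e^{O(d^2)}$ readers $Y_i$ and a constant $|c_0|\le e^{O(d^2)}$ such that, for every word $u$,*

$$
\Big|c_0+\sum_i\log Y_i(u)-f(y(u))\Big|\le e^{-d}.
$$

**Proof.** For $\zeta\in\mathbb D$, $0<t\le\frac13$ and $1\le y\le\frac32$,

$$
\log|1+t\zeta y|^2=\sum_{j\ge1}\frac{2(-1)^{j-1}}j\,(ty)^j\operatorname{Re}\zeta^j .
$$

Apply Lemma 7 with $v_j=(-1)^{j-1}jf_j/(2t^j)$, and discard any $\zeta_i=0$. The sum $\sum_i\omega_i\log|1+t\zeta_iy|^2$ agrees with $f$ in degrees $2,\dots,d$, and $\sum\omega_i\le e^{O(d)}t^{-d}$.

Its terms of degree above $d$ total at most $e^{O(d)}t$. Rounding each $\omega_i$ down to an integer changes it by at most $3dt$. Choose $t=e^{-Cd}$ with $C$ so large that these errors total at most $e^{-d}/2$. This uses $e^{O(d^2)}$ readers of type I.

It remains to supply a constant and a term $\lambda y$, where $|\lambda|\le e^{O(d^2)}$. If $\lambda>0$, use $k'$ readers of type I with $\zeta=\lambda/(2k')$. If $\lambda<0$, use $k'$ readers of type II with $s=|\lambda|/k'$. Their logarithms sum to $\lambda y$ or $3|\lambda|+\lambda y$, respectively, with error $O(\lambda^2/k')$. A choice $k'=e^{O(d^2)}$ suffices. □

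We also need an interpolation estimate. Let $A\subset[0,\frac32]$ have diameter at most one. Suppose each of $x_1,\dots,x_n\in A$ is at distance at least $\beta$ from the rest of $A$. Let $g$ vanish at all other points of $A$, with $|g|\le g_{\max}$. Then

$$
f(x)=\sum_{i=1}^ng(x_i)\big(1-(x-x_i)^2\big)^J \tag{A.2}
$$

is within $ng_{\max}e^{-J\beta^2}$ of $g$ on $A$. Its degree is at most $2J$, and the absolute values of its coefficients sum to at most $ng_{\max}8^J$.

### A.3. Restarting the readers

We divide long words into *blocks* in two ways.

*Latent case.* Let $\Lambda=\Sigma\cup\{\langle,\rangle\}$. A word is *admissible* if it is a contiguous piece of a sequence $\langle u_1\rangle\langle u_2\rangle\cdots$ with $u_j\in\Sigma^*$. Its blocks are the $u_j$ that it contains with both brackets.

One three-state weighted chain gives weight one to admissible words and zero to all others. Its states emit $\langle$, any letter, and $\rangle$, and the permitted transitions have weight one. We always include this chain, and require realization only on admissible words.

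*Observed case.* Let $\Lambda=\Sigma$, and fix a letter $a$ and an integer $\mu\ge1$. A *marker* is a maximal run of at least $\mu$ copies of $a$. The blocks are the words between consecutive markers. Every word is admissible.

In both cases write $B_g(w)=\sum_{\text{blocks }u}g(u)$.

**Lemma 9.** *In the latent case, for each reader $Y$, one three-state weighted chain realizes $B_{\log Y}$ to any prescribed positive accuracy.*

**Proof.** Keep the $D_\sigma$, and put

$$
M_\eta=M+\eta\,\mathbf 1(1,1,0),\qquad D_{\langle}=\operatorname{diag}(b_1/\eta,\,b_2/\eta,\,1),\qquad D_{\rangle}=\operatorname{diag}(c).
$$

The matrix $M_\eta$ is irreducible. The third property of readers gives $D_\rangle M_\eta D_\langle=cb^\top$. The weight therefore factors over blocks, and a block $u$ contributes $Y_\eta(u)$, the value of the reader with $M_\eta$ in place of $M$.

Expanding in $\eta$ and using the bound on alternating products gives

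$$
0\le Y_\eta(u)-Y(u)\le K\big((1+K\eta)^{|u|+1}-1\big)
$$

for an absolute $K\ge1$. Since $Y\ge1$ and $1+K(x-1)\le x^K$ for $x\ge1$,

$$
0\le\log Y_\eta(u)-\log Y(u)\le K^2\eta(|u|+1).
$$

By the same expansion and the path in state 3, an end piece of length $L$ has log-weight between $-O(1)$ and $K^2\eta L+O(1)$. Take $\eta$ small. □

In the observed case, the letters other than $a$ split $w$ into runs of $a$, possibly empty. For a function $\varphi$ on the nonnegative integers, let $L_\varphi(w)$ be the sum of $\varphi(j)$ over these runs, where $j$ is the run length. Put $\varphi_\mu(j)=\max(2j-2\mu+1,0)$.

**Lemma 10.** *In the observed case, for each reader $Y$ and each $\Theta\ge1$, one four-state weighted chain realizes $B_{\log Y}+(\log\Theta)L_{\varphi_\mu}$ to accuracy $C^\mu/\Theta$, where $C$ is absolute.*

**Proof.** Add a state $0$ that emits only $a$, with weight $\Theta^2$. For $i=1,2,3$, use the transition weights

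$$
0\to0:\ 1,\qquad 0\to i:\ (b^\top M)_i,\qquad i\to0:\ \Theta^{1-2\mu}(Mc)_i .
$$

The resulting matrix is irreducible. Give state $0$ initial weight $\Theta^{1-2\mu}$ and the other states initial weight one.

Group paths by the set $E$ of times spent in state $0$. Call the maximal intervals of $E$ *stays*, and those of its complement *gaps*. A stay of length $j$ contributes $\Theta^{2j-2\mu+1}$. A gap $u$ between two stays contributes $Y(u)$. Every gap, including one at an end of the word, contributes a number in $[1,K]$, with $K$ absolute.

Let $E_0$ be the union of the markers. Its contribution has logarithm $B_{\log Y}+(\log\Theta)L_{\varphi_\mu}+O(1)$. We bound the other contributions relative to it.

A gap of $E$ that is not a gap of $E_0$ contains or adjoins a position where the two sets differ. A run containing $i$ stays of $E$ meets or adjoins at most $i+1$ gaps. Hence the relative contribution of $E$ is at most the product of $K^{i+1}\Theta^{-e}$ over the runs where $E$ and $E_0$ differ. Here $e$ is the loss in the exponent of $\Theta$ on that run. We sum this factor over the possible deviations in a run of length $j$.

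- If $j<\mu$, there are at most $2^\mu$ deviations, each with $e\ge1$ and $i\le\mu$. They total at most $2^\mu K^{\mu+1}/\Theta$.
- If $j\ge\mu$ and $E$ misses the run, then $e\ge1$, giving at most $K/\Theta$.
- If $j\ge\mu$ and $E$ omits $l$ positions with $1\le l<j$, then $1\le i\le l+1$ and $e=2l+(i-1)(2\mu-1)\ge2l$. These deviations total at most $(1+K^3/\Theta^2)^j-1$.

Adding one and multiplying over the runs, we find that the full weight is between $1$ and $\exp(C^\mu|w|/\Theta)$ times the contribution of $E_0$. □

**Lemma 11.** *Let $g$ vanish on words longer than $R\ge1$, with $|g|\le g_{\max}$ and $g_{\max}\ge2$. Let $0<\varepsilon\le\frac12$, and in the observed case let $\mu\le R$. Then $B_g$ is realized to accuracy $\varepsilon$ by $k$ weighted chains with*

$$
\log k\le C^R\log^2(g_{\max}/\varepsilon).
$$

*They have at most three states in the latent case and at most four in the observed case.*

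**Proof.** Apply (A.2) to the range of $y$, with

$$
J=\big\lceil 9^{|\Sigma|(R+1)}\log(4|\Sigma|^{R+1}g_{\max}/\varepsilon)\big\rceil .
$$

By (A.1), $|f(y(u))-g(u)|\le\varepsilon/4$ for every word $u$. The coefficient sum is at most $(8e)^J\le e^{4J}$. Lemma 8 with $d=2J$ gives $k_0\le e^{O(J^2)}$ readers and $|c_0|\le e^{O(J^2)}$ with

$$
\Big|c_0+\sum_i\log Y_i-g\Big|\le\varepsilon/2 .
$$

In the latent case, apply Lemma 9 to each reader with accuracy $\varepsilon/(2k_0)$. Supply $c_0$ per block by a one-state chain that weights $\langle$ by $e^{c_0}$.

In the observed case, apply Lemma 10 to each reader with $\Theta=4(k_0+1)C^\mu/\varepsilon$. The number of blocks is the number of markers up to $O(1)$. So it remains to realize $L_\varphi$ to accuracy $\varepsilon/4$, where

$$
\varphi(j)=c_0\mathbf 1[j\ge\mu]-k_0(\log\Theta)\varphi_\mu(j).
$$

Write $\varphi$ as an affine function plus a function $\psi$ supported on $j<\mu$, with $|\psi|\le e^{O(J^2)}$. For an affine function, the sum over runs is a linear combination of letter counts up to $O(1)$. A one-state chain realizes it.

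Apply (A.2) to $A=\{2^{-j}:j\ge0\}$, with $\beta=2^{-\mu}$ and exponent $J'=O(4^\mu J^2)$. This approximates $\psi(j)$ within $\varepsilon/8$ by a constant plus at most $2J'$ terms $\lambda\xi^j$, where $0<\xi<1$ and $|\lambda|\le e^{O(J')}$.

To realize such a term, use three states. State $0$ emits each letter other than $a$, and states $1,2$ emit only $a$, all with weight one. For $|s|\le\frac12$ take the transition matrix

$$
\begin{pmatrix}1+s&1&0\\1+s\xi&\xi&1-\xi\\1&0&1\end{pmatrix}.
$$

An interior run of length $j\ge0$ has weight exactly $1+s\xi^j$, and the end runs have bounded log-weight. Thus $k'$ copies with $s=\lambda/k'$ give $\lambda\xi^j$ with error at most $\lambda^2/k'$ per run. A choice $k'=e^{O(J')}$ makes the total of these errors at most $\varepsilon/8$.

In both cases $\log k=O(4^RJ^2)$, which gives the stated bound. □

### A.4. Approximating a stationary process

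**Proof of Theorems 1(a), 1(b) and 2(a).** Let $h$ be the entropy rate of $p$, and let $h_\ell=H(X^{\ell+1}\mid X^{1\ldots\ell})$. Then $h_\ell\downarrow h$. Since $\Delta_\ell$ is nondecreasing in $\ell$, we may take $\ell$ as large as we like.

Let $\pi$ be the stationary Markov process of order $\ell$ whose $(\ell+1)$-marginal is $(1-\tau)p_{\ell+1}+\tau\cdot\text{uniform}$. As $\tau\to0$, we have $\bar D(p\|\pi)\to h_\ell-h$ and $\pi_\ell\to p_\ell$. Fix $\ell$ and $\tau>0$ so that both errors are small. Then $\pi$ is $\delta$-noisy for some $\delta$. In the observed case take $\tau=0$ instead, so that $p$ and $\pi$ are both $\delta$-noisy.

Call a position $t$ of $w$ *good* if $t-\ell,\dots,t$ lie in one block of length at most $R$, and *bad* otherwise. For $\kappa\ge\log(1/\delta)$ put

$$
G(w)=\sum_{t\text{ good}}\log\pi(w_t\mid w_{t-\ell\ldots t-1})-\kappa\,\#\{t\text{ bad}\}.
$$

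Then $G=B_g-\kappa|w|$ for a function $0\le g\le\kappa R$ that vanishes on words longer than $R$. The readout copies letters and replaces brackets by uniformly random letters. Define

$$
Q(x)=\sum_{w\text{ admissible}}e^{G(w)}\prod_t\rho(x_t\mid w_t).
$$

We claim that for any $0<\gamma\le\frac12$ the parameters can be chosen so that

$$
Q\le e^{\gamma T}\pi_T,\qquad E\log\frac Q{\pi_T}\ge-\gamma T-O(1)\quad\text{under both }p\text{ and }\pi. \tag{A.3}
$$

*Latent case.* Take $e^{-\kappa}=\gamma\delta/2$. Given $x$, each position of a contributing word $w$ holds either $x_t$ or one of two brackets. The first choice contributes at most $\pi(x_t\mid x_{1\ldots t-1})$, and each bracket at most $e^{-\kappa}$. Hence $Q\le(1+\gamma)^T\pi_T$.

For the lower bound, keep only the word obtained by overwriting $x$ periodically with brackets, leaving blocks of length $R$. It has at most $(\ell+2)T/(R+2)+O(1)$ bad positions. Each costs at most $\kappa+\log|\Sigma|$ relative to $\log\pi_T(x)$. A large $R$ gives (A.3).

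*Observed case.* Take $\kappa=\log(1/\delta)$. Then

$$
\pi_T\,e^{-\kappa\#\{t\text{ bad}\}}\le Q\le\pi_T .
$$

Let $R$ be even. Away from the ends of the word, $t$ can be bad only if a copy of $a^\mu$ meets $[t-\ell,t]$, or if there is no copy within the $R/2$ positions on one side of $t$. Under either law this has probability at most

$$
(\ell+\mu)(1-\delta)^\mu+2(1-\delta^\mu)^{\lfloor R/(2\mu)\rfloor}. \tag{A.4}
$$

Choose $\mu$ and then $R\ge\mu$ to make this at most $\gamma/\kappa$. This proves (A.3).

Now realize $B_g$ to accuracy $\gamma$ by Lemma 11, and normalize the chains by Lemma 6. The resulting $q_T$ is within a factor $e^{2\gamma T+O(1)}$ of $Q/\sum_xQ(x)$. By (A.3) and Jensen's inequality under $\pi$,

$$
e^{-\gamma T-O(1)}\le\sum_xQ(x)\le e^{\gamma T}.
$$

Consequently

$$
\bar D(p\|q)\le\bar D(p\|\pi)+4\gamma,\qquad q_T\le e^{4\gamma T+O(1)}\pi_T . \tag{A.5}
$$

Empirical frequencies of an irreducible finite Markov chain deviate with exponentially small probability [3, Section 3.1]. Thus $\pi_T(\|\nu_\ell-\pi_\ell\|_1>\varepsilon)\le e^{-cT}$ for large $T$, where $c>0$ depends only on $\pi$, $\ell$ and $\varepsilon$. If $4\gamma<c$, then (A.5) gives $\Delta_\ell(p,q)\le\varepsilon+\|\pi_\ell-p_\ell\|_1$. This proves Theorems 1(a) and 2(a).

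For Theorem 1(b), let $S^0$ be the hidden state at time zero. Given $S^0$, future outputs are independent of past ones, so

$$
(\ell+1)h_\ell\le H(X^{1\ldots\ell+1})\le\log m+H(X^{1\ldots\ell+1}\mid S^0)\le\log m+(\ell+1)h .
$$

Take $\ell=\lceil2(1+\log m)/\varepsilon\rceil$ and $\gamma=\varepsilon/8$. Then (A.5) gives $\bar D(p\|q)\le\varepsilon$. In (A.4) we can take $\mu=O_\delta(\log(\ell/\varepsilon))$ and $R=(\ell/\varepsilon)^{O_\delta(1)}$. Lemma 11 gives the bound on $k$. □

### A.5. Simulating an HMM with one latent bit

**Proof of Theorem 3.** Following [2], we write every $L$-th hidden state on the track of extra bits. Let $L=3+2\lceil\log_2m\rceil$. The codeword $[s]$ of a state $s$ is $110$ followed by the binary digits of $s$, with a $0$ after each digit. In a concatenation of codewords, $11$ occurs exactly at the starts of codewords. The readout deletes the extra bit.

Let $P(u,s'\mid s)$ be the probability that the HMM, from state $s$, emits $u$ in the next $L$ steps and ends in $s'$. Define $\Psi$ on windows $v\in\Lambda^{2L}$ as follows.

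- If the bit track of $v$ is not a contiguous piece of a concatenation of codewords, then $\Psi(v)=0$.
- If the bit track is $[s][s']$ and the first $L$ letters are $u$, then $\Psi(v)=P(u,s'\mid s)$.
- Otherwise $\Psi(v)=1$.

For each $v$ use the pattern-matching automaton of [7]. Its state records the last symbol, which it emits, and the length of the longest suffix of the input that is a prefix of $v$. It has at most $2L+|\Lambda|$ states. A transition that completes $v$ has weight $\Psi(v)$, and its other transitions have weight one. If $\Psi(v)=0$, delete the completed state.

This weighted chain is irreducible. Repeating a symbol different from the first and last symbols of $v$ resets the match without completing it, and every state is reachable from there.

The weight of $w$ is within a bounded factor of $\Psi(v)$ raised to the number of occurrences of $v$. Indeed, the correct initial state gives exactly this value, and any other adds at most $2L$ occurrences. The product of these $(2|\Sigma|)^{2L}=m^{O(1)}$ chains is therefore, up to a bounded factor, the product of $\Psi$ over all windows of $w$.

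Let $Q(x)$ be the sum of this last product over all bit tracks, and let $T\ge3L$. In a track of nonzero weight, the first $11$ starts at some $t_1\le L$. The successive complete length-$L$ segments from $t_1$ carry codewords $[s_1],\dots,[s_J]$. If $u_j$ is the corresponding segment of $x$, the weight is $\prod_{j<J}P(u_j,s_{j+1}\mid s_j)$.

Each choice of $t_1,s_1,\dots,s_J$ extends to at least one and at most $4^L$ tracks having this weight. Summing over the states gives at least $p(u_1\cdots u_{J-1})$, and at most this probability divided by the smallest stationary state probability. Hence

$$
p_T(x)\le Q(x)\le C\,p(x_{L\ldots T-2L}),
$$

with $C$ independent of $T$. So $\sum_xQ(x)$ is bounded above and below, and the same two inequalities hold for $q_T$ up to constant factors.

The first gives $D_{\rm KL}(p_T\|q_T)=O(1)$. The second, with the ergodic theorem for $p$, gives $\Delta_\ell(p,q)=0$. □

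### A.6. Lower bounds

**Proof of Theorem 2(b).** A stationary Markov chain with at most two states satisfies detailed balance. Each $q^{(i)}$ is therefore invariant under reversal of words. By (1), so are $q_T$ and $E_{q_T}\nu_\ell$. If $\Delta_\ell$ can be made arbitrarily small, then $p_\ell$ is also invariant. □

For the remaining proofs let $\Sigma=\{-1,1\}$. An *$n$-state block likelihood* is a strictly positive function on $\Sigma^r$ of the form

$$
Z(u)=\alpha^\top MD_{u_1}\cdots MD_{u_r}\beta , \tag{A.6}
$$

where the vectors and $n\times n$ matrices are nonnegative and $D_{\pm1}$ are diagonal. Fewer states are included by allowing zero entries.

**Lemma 12.** *Let $P'$ be a law on $\Sigma^r$ such that $E_{P_S}\log Z\le E_{P'}\log Z+\eta$ for every $n$-state block likelihood. Every PoHMM with $k$ chains of at most $n$ states satisfies*

$$
\bar D(p^{r,S}\|q)\ge\frac{H(P')-H(P_S)-k\eta}{r}.
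$$

**Proof.** We may assume that every chain gives every word positive probability, since otherwise the divergence is infinite.

Condition on the phase, and let $J=T/r+O(1)$ be the number of complete blocks. Replace these blocks one at a time by independent samples from $P'$. With all other symbols fixed, the likelihood of a chain has the form (A.6). Each replacement therefore lowers $E\log q_T$ by at most $k\eta$.

After the last replacement, $-E\log q_T$ is at least the entropy of the sequence, which is at least $JH(P')$. Before the replacements it was thus at least $J(H(P')-k\eta)$. Average over the phase and subtract $H(p_T^{r,S})=TH(P_S)/r+O(1)$. □

**Proof of Theorem 1(c).** Let $n=2$ and $r=3$, and fix $u_2$. Write $\alpha'=M^\top\alpha$ and $D_{\pm1}=\operatorname{diag}(d_1^\pm,d_2^\pm)$. As a $2\times2$ matrix indexed by $u_1$ and $u_3$, the function $Z$ has determinant

$$
\alpha'_1\alpha'_2\,\beta_1\beta_2\,(d_1^+d_2^--d_2^+d_1^-)^2\,(\det M)^2\det D_{u_2}\ \ge0 .
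$$

Hence $\sum_uu_1u_3\log Z(u)\ge0$. By (3), Lemma 12 applies with $P'$ uniform and $\eta=0$. □

For larger chains we show that all block log-likelihoods lie extremely close to one small linear space.

**Lemma 13.** *Let $0<\eta\le\frac12$, $N=n^2+4n$ and $B=\lceil\log(2n^{r+1}/\eta)\rceil$. There is a linear space $V$ of real functions on $\Sigma^r$, containing the constants, with*

$$
\dim V\le\big(31B^2(2r+1)^N\big)^N ,
$$

*such that the logarithm of every $n$-state block likelihood is within $\eta$ of $V$ in the supremum norm.*

**Proof.** By continuity it suffices to treat positive parameters. Let $\theta\in\mathbb R^N$ list their logarithms. Then $Z(u)=\sum_se^{\langle v(s,u),\theta\rangle}$, where $s$ ranges over the $n^{r+1}$ state paths and $v(s,u)\in\{0,\dots,r\}^N$.

Call two parameter vectors equivalent if they satisfy the same inequalities among

$$
\langle v,\theta\rangle\ge j/4,\qquad v\in\{-r,\dots,r\}^N,\quad j\in\mathbb Z,\ |j|\le4B .
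$$

There are $W=(2r+1)^N(8B+1)$ inequalities. The usual count of cells in a hyperplane arrangement gives at most $\sum_{i\le N}\binom Wi\le(W+1)^N$ classes. Boundary points add no classes, as one sees by lowering all thresholds slightly.

Fix a class and a point $\theta_0$ in it. For each $u$, let $v_u$ maximize $\langle v(s,u),\theta_0\rangle$ among the vectors $v(s,u)$. Call a path *relevant* if $\langle v(s,u)-v_u,\theta_0\rangle\ge-B$.

For every $\theta$ in the class, the irrelevant paths have total weight at most $n^{r+1}e^{-B}\le\eta/2$ times that of the chosen path. Dropping them changes $\log Z(u)$ by at most $\eta/2$.

For a relevant path, $x_s=\langle v(s,u)-v_u,\theta-\theta_0\rangle$ satisfies $|x_s|\le\frac14$. The logarithm of the sum over relevant paths equals

$$
c_u+\langle v_u,\theta-\theta_0\rangle+\phi_u(1),\qquad \phi_u(z)=\log\sum_{s\text{ relevant}}\omega_u(s)e^{zx_s},
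$$

where the number $c_u$ and the probability vector $\omega_u$ do not depend on $\theta$.

For complex $|z|\le2$, the sum inside the logarithm is within $e^{1/2}-1<\frac23$ of one. So $\phi_u$ is analytic there and $|\phi_u|\le2$. By Cauchy's estimates, truncating its Taylor series at degree $2B$ changes $\phi_u(1)$ by at most $2\cdot4^{-B}\le e^{-B}\le\eta/2$, using $B\ge2$.

The coefficient of $z^j$ is a homogeneous polynomial of degree $j$ in $\theta-\theta_0$. Thus, on this class, $\log Z(u)$ is within $\eta$ of a polynomial of degree at most $2B$ in $\theta-\theta_0$. Its at most $(2B+1)^N$ coefficients are functions of $u$ alone.

Let $V$ be spanned by these coefficients, over all classes, and the constants. Its dimension is at most $1+\big((W+1)(2B+1)\big)^N$, which gives the bound. □

**Proof of Theorem 4.** Let $n$ and $k_{\max}$ be the bounds on states and chains in either case, and put $\eta=2^{-r}/k_{\max}$. Lemma 13 gives

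$$
\log_2\dim V\le N^2\log_2(2r+1)+N(5+2\log_2B).
$$

In case (a), $N=O(r^{2/5})$ and $\log_2B=\sqrt r+O(1)$, so the right side is $O(r^{9/10})$. In case (b), $N=32$ and $\log_2B=r/640+O(1)$, so it is $r/10+O(\log r)$. In both cases $d=\dim V\le2^{r/8}$ for large $r$.

We construct a nearly uniform law that $V$ cannot distinguish from $P_S$. Expectations and norms below use the uniform law on $\Sigma^r$.

By Auerbach's lemma [12], $V$ has a basis $e_1,\dots,e_d$ with $\|e_j\|_1=1$ in which every coefficient of each $g\in V$ is at most $\|g\|_1$ in absolute value. Let

$$
U=\Big\{u:\sum_j|e_j(u)|>2^{r/4}\Big\}.
$$

By Markov's inequality, $U$ has measure at most $2^{-r/8}$. The functions $\tilde e_j=e_j\mathbf 1_{U^c}$ satisfy $\|\tilde e_j\|_2^2\le2^{r/4}$.

Parseval's identity and the Cauchy–Schwarz inequality show that the average of $|E\chi_S\tilde e_j|$ over all $2^r$ sets $S$ is at most $2^{-3r/8}$. Hence, for all but a fraction $2^{-r/8}$ of the sets,

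$$
\sum_j|E\chi_S\tilde e_j|\le2^{-r/8}. \tag{A.7}
$$

For large $r$, choose a nonempty $S$ satisfying (A.7) in both cases (a) and (b).

By (A.7), the functional $g\mapsto E[\chi_S\mathbf 1_{U^c}g]$ has norm at most $2^{-r/8}$ on $(V,\|\cdot\|_1)$. By the Hahn–Banach theorem it equals $E[h_0g]$ for some $h_0$ with $\|h_0\|_\infty\le2^{-r/8}$. Put $h=h_0+\chi_S\mathbf 1_U$. Then

$$
E[hg]=E[\chi_Sg]\qquad\text{for all }g\in V.
$$

In particular $Eh=0$. Since also $|h|\le2$, the function $P'=2^{-r}(1-h/2)$ is a probability law, and it gives every $g\in V$ the same expectation as $P_S$. Bounding KL divergence by $\chi^2$ divergence,

$$
r\log2-H(P')\le\tfrac14Eh^2\le\tfrac12\big(2^{-r/4}+2^{-r/8}\big)\le2^{-r/8}.
$$

Every block log-likelihood is within $\eta$ of $V$, so Lemma 12 applies with $2\eta$ in place of $\eta$. It gives

$$
\bar D(p^{r,S}\|q)\ge\frac{c_*-2^{-r/8}-2^{1-r}}r ,
$$

which implies (4) for large $r$. □
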